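# Almost Sure Policy Convergence of a Multi-agent Natural Actor-critic Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Trivedi and Hemachandra introduced decentralized multi-agent natural actor-critic (MAN) algorithms for the average reward criterion. Their convergence theorem needs a projection and a uniformly invertible Fisher information matrix. Its limit is an equilibrium set of an ODE that is biased by the critic. We propose a variant for Boltzmann policies with arbitrary features, which needs neither assumption and works with any bounded critic. We prove that its policies converge almost surely, at a polynomial rate, to a single policy, and that the gradient of the true objective vanishes. The Nash gap of the limit is at most a feature-dependent multiple of the approximation error of the policy features at that limit. For tabular policies the limit is an exact Nash equilibrium, even if the equilibria form a continuum. For almost every reward function, this equilibrium is deterministic and a strict local maximum.

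## 1 Introduction

In networked multi-agent reinforcement learning (MARL), several agents control a common Markov chain. Each sees only its own reward and communicates only with its current neighbors. Together they seek a policy that maximizes the long-run average reward $J$ of the team [28].

Trivedi and Hemachandra [26] brought natural gradients to this model through the algorithms FI-MAN, AP-MAN and FIAP-MAN. Their main result (Theorems 6, 8 and 10 there) states that the actor parameter $\theta$ converges almost surely to a stable equilibrium set of a projected ODE. This leaves three difficulties.

First, $\theta$ is confined to a compact set, and the inverse Fisher matrices are assumed bounded. A Boltzmann policy can approach a deterministic policy only if $\theta$ diverges and the Fisher matrix degenerates. Second, the ODE contains the errors of the function approximations, and its stable equilibrium can be the *worst* available policy (Section 5). Third, convergence to a set does not imply that the policy settles down, and it gives no rate.

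We remove all three difficulties for Boltzmann policies, the class used in the experiments of [26]. Our algorithm, EX-MAN, modifies FI-MAN and runs on one trajectory without resets. Theorem 2 is our main result. For *every* choice of policy features, the policies converge almost surely to a single limit, the true gradient vanishes, and the Nash gap of the limit obeys a bound with no critic error in it. Theorem 3 adds that, for generic rewards, any finite limit of the parameters is a strict local maximum, as is the limit policy in the tabular case.

The closest later results prove iterate convergence with exact gradients in geometries that correspond to tabular policies, or they bound time averages of the gradient or of the Nash gap (Section 6). To our knowledge, policy convergence of the natural gradient method for arbitrary Boltzmann features is new even for one agent with exact gradients (Theorem 1).

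The proof measures steps in the Fisher metric and uses two facts that hold on the whole parameter space. The natural gradient solves a weighted least squares problem with a fixed design matrix. A classical bound of Dikin therefore keeps it bounded, however singular the Fisher matrix becomes (Lemma 1). Also, $J$ satisfies a Łojasiewicz inequality in the Fisher metric that remains valid as $\theta$ diverges (Lemma 3).

**Organization of the paper:** Section 2 sets up the model and proves these facts. Section 3 presents EX-MAN and treats its deterministic variant. Section 4 contains the stochastic analysis, and Section 5 an example. Related work and limitations follow in Sections 6 and 7. Appendix A contains two deferred proofs, and Appendix B states the background results that we use.

## 2 MARL framework and natural gradients of Boltzmann policies

There are $n$ agents, a finite state space $\mathcal S$, finite action sets $\mathcal A^i$ and a transition kernel $P$. All agents observe the state $s_t$. Agent $i$ receives a uniformly bounded private reward $r^i_{t+1}$ with conditional mean $R^i(s_t,a_t)$, where $a_t$ is the joint action. Let $\bar R=\frac1n\sum_iR^i$. Let $\Pi$ be the set of stationary product policies $\pi=(\pi^1,\dots,\pi^n)$, viewed as a product of simplices.

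**X. 1.** For every $\pi\in\Pi$, the state chain is irreducible and aperiodic.

**X. 2.** The consensus matrices $C_t=[c_t(i,j)]$ are nonnegative, row stochastic and supported on the communication graph at time $t$. Each $\mathbb E C_t$ is column stochastic, and
$$\sup_t\big\|\mathbb E[C_t^\top(I-\mathbf 1\mathbf 1^\top/n)C_t]\big\|=\rho<1 .$$
The $C_t$ are mutually independent. They are also independent of the randomness that drives transitions, rewards and the agents' sampling.

Assumption X. 1 is the one in [6]. It extends the ergodicity assumption of [26] to the boundary of $\Pi$, which our iterates may approach. Assumption X. 2 is the consensus assumption of [26, 28], with a stronger independence requirement and no lower bound on the weights.

Throughout, $K$ denotes a deterministic constant that may change from line to line. In almost sure statements, $O(\cdot)$ and $o(\cdot)$ may depend on the sample path.

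Let $d_\pi$ be the stationary distribution, and define
$$J(\pi)=\sum_{s,a}d_\pi(s)\pi(s,a)\bar R(s,a),\qquad Q_\pi(s,a)=\sum_{t\ge0}\mathbb E_\pi[\bar R(s_t,a_t)-J(\pi)\mid s_0=s,a_0=a].$$
Let $Q^i_\pi(s,a^i)$ be the average of $Q_\pi$ over the other agents' actions under $\pi$.

By X. 1 and compactness, $d_\pi(s)$ is bounded away from zero and the chains mix geometrically, both uniformly in $\pi$. The functions $d_\pi$, $J$ and $Q^i_\pi$ are obtained from nonsingular linear systems, so they are rational and smooth on $\Pi$. If $\pi'$ differs from $\pi$ only for agent $i$, the performance difference identity [6] reads
$$J(\pi')-J(\pi)=\sum_sd_{\pi'}(s)\sum_{a\in\mathcal A^i}(\pi'^i-\pi^i)(s,a)\,Q^i_\pi(s,a).\tag{1}$$
The maximum of (1) over such $\pi'$ is the *Nash gap* $\operatorname{gap}^i(\pi)$. A policy is a Nash equilibrium if all its gaps are zero.

Agent $i$ has features $q^i_{s,a}\in\mathbb R^{m_i}$, with policy and score function
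$$\pi^i_\theta(s,a)\propto\exp\big((q^i_{s,a})^\top\theta^i\big),\qquad \psi^i(s,a)=q^i_{s,a}-\sum_{a'}\pi^i_\theta(s,a')q^i_{s,a'} .$$
We assume that the differences $q^i_{s,a}-q^i_{s,a'}$ span $\mathbb R^{m_i}$. This loses nothing, since directions orthogonal to them do not affect the policy. Put $m=\sum_im_i$ and $J(\theta)=J(\pi_\theta)$. The approximation error of the features at $\pi$ is
$$\operatorname{err}^i(\pi)=\min_{w,\,c(\cdot)}\ \max_{s,a}\big|Q^i_\pi(s,a)-(q^i_{s,a})^\top w-c(s)\big| .$$
We call the features *tabular* if every function of $(s,a)$ has the form $(q^i_{s,a})^\top w+c(s)$. In that case $\operatorname{err}^i\equiv0$.

### 2.1 A uniform bound on the natural gradient

The Fisher matrix $G(\theta)$ is block diagonal, with positive definite blocks
$$G^i(\theta)=\sum_sd_{\pi_\theta}(s)F^i_\theta(s),\qquad F^i_\theta(s)=\sum_a\pi^i_\theta(s,a)\psi^i(s,a)\psi^i(s,a)^\top .$$
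Define
$$\|h\|_\theta^2=h^\top G(\theta)h,\qquad g(\theta)^2=\nabla J(\theta)^\top G(\theta)^{-1}\nabla J(\theta).$$
Since $G$ is bounded, $\|h\|_\theta\le K\|h\|$ and $\|\nabla J\|\le Kg$.

Fix an agent and drop its index where convenient. For a triple $e=(s,a,a')$ and a function $f(s,a)$, put
$$z_e=q_{s,a}-q_{s,a'},\qquad \omega_e=\tfrac12\pi_\theta(s,a)\pi_\theta(s,a'),\qquad f_e=f(s,a)-f(s,a').$$
In particular, $Q_e(\pi)=Q^i_\pi(s,a)-Q^i_\pi(s,a')$. The pairwise formula for a covariance gives
$$\sum_{s,a}\pi_\theta(s,a)\psi(s,a)f(s,a)=\sum_e\omega_ez_ef_e.\tag{2}$$
For weights $u=(u_e)$, let $M(u,\theta)=\sum_eu_e\omega_ez_ez_e^\top$. By (1) and (2),
$$G^i(\theta)=\sum_ed_{\pi_\theta}(s)\omega_ez_ez_e^\top,\qquad \nabla_{\theta^i}J=\sum_ed_{\pi_\theta}(s)\omega_ez_eQ_e(\pi_\theta).\tag{3}$$
The vectors $z_e$ do not depend on $\theta$. This lets us apply the bound of Dikin [8] and Stewart [24], whose determinant proof [3] we recall.

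**Lemma 1.** There is $\chi^i<\infty$, depending only on the features of agent $i$, such that for all $\theta$, all positive $u$ and all $y$,
$$\Big\|M(u,\theta)^{-1}\sum_eu_e\omega_ez_ey_e\Big\|\le\chi^i\max_e|y_e| .$$
In particular, $\sup_\theta\|G(\theta)^{-1}\nabla J(\theta)\|<\infty$.

*Proof.* For a set $I$ of $m_i$ triples, let $Z_I$ have rows $z_e^\top$, $e\in I$. By Cramer's rule and the Cauchy–Binet formula, the vector on the left is a convex combination of the vectors $Z_I^{-1}y_I$ with $Z_I$ invertible. The coefficients are proportional to $(\det Z_I)^2\prod_{e\in I}u_e\omega_e$. Take $\chi^i=\max_I\|Z_I^{-1}\|_{\infty\to2}$. The last claim follows from (3). ∎

### 2.2 Smoothness and a Łojasiewicz inequality in the Fisher metric

**Lemma 2.** For all $\theta$ and all $\|h\|\le1$,
$$\|D\pi_\theta h\|\le K\|h\|_\theta,\qquad \|\pi_{\theta+h}-\pi_\theta-D\pi_\theta h\|\le K\|h\|_\theta^2,$$
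$$|J(\theta+h)-J(\theta)-\nabla J(\theta)^\top h|\le K\|h\|^2_\theta .$$

The proof is in Appendix A.1. The next proof adapts Kurdyka's argument [16]. Boundedness of $\sqrt{\pi_\theta}$ takes the place of boundedness of $\theta$.

**Lemma 3.** There is $\nu\in(0,1)$ such that every $c\in\mathbb R$ has a neighborhood $\mathcal U_c$ with
$$g(\theta)^2\ge|J(\theta)-c|^{2-\nu}\quad\text{for all }\theta\in\mathbb R^m\text{ with }J(\theta)\in\mathcal U_c .$$

*Proof.* In the variables $x_l=e^{\theta_l}$, each $\exp(q_{s,a}^\top\theta^i)$ is a product of real powers. Hence $\pi_\theta$, $J$ and $g$ are definable functions of $x$, in the sense of Appendix B.

Fix $c$ and consider levels $c+v$ with $v>0$; levels below $c$ are handled in the same way. By o-minimality, either all small $v$ give an attained level or none do. In the first case, put $\phi(v)=\inf\{g(\theta):J(\theta)=c+v\}$. Definable choice gives a definable curve $x(v)$, of class $C^1$ for small $v$, such that
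$$J(\theta(v))=c+v,\qquad g(\theta(v))\le\phi(v)+v .$$

Let $y(v)$ have coordinates $\sqrt{\pi^i_{\theta(v)}(s,a)}$. This curve is bounded and definable, so $\|y(v)-y(0^+)\|=O(v^r)$ for some $r\in(0,1)$. Near zero, each coordinate of $y'$ is monotone and of one sign. Therefore
$$\tfrac v2|y_l'(v)|\le|y_l(3v/2)-y_l(v/2)|=O(v^r).$$
The definition of $G$ gives $\|\theta'(v)\|_{\theta(v)}\le2\|y'(v)\|$. Thus
$$1=\nabla J^\top\theta'(v)\le K(\phi(v)+v)\,v^{r-1},$$
and $\phi(v)^2\ge v^{2-r}$ for small $v$. This proves the claim with an exponent depending on $c$.

Cover the closure of the range of $J$ by finitely many of the resulting open intervals, and take the smallest exponent. If $c$ lies in one of them and is not its center, then $g$ is bounded away from zero when $J$ is near $c$. The same exponent therefore works for every $c$. ∎

### 2.3 Limits of natural gradient iterations

The gradient in $\theta$ vanishes at every deterministic limit, so stationarity alone says little there. The next lemma gives more. Put $L^i=2(1+\chi^i\max_e\|z_e\|)$.

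**Lemma 4.** Let $\pi_{\theta_k}\to\pi_\infty$, and let $\beta_k>0$ satisfy $\tau_k:=\sum_{j<k}\beta_j\to\infty$. Suppose that $\theta_k^i-\sum_{j<k}\beta_jw^i_j$ is bounded, where for large $j$
$$w^i_j=M(u_j,\theta_j)^{-1}\nabla_{\theta^i}J(\theta_j),\qquad u_{j,e}\to d_{\pi_\infty}(s).$$
Then $Q_e(\pi_\infty)\le L^i\operatorname{err}^i(\pi_\infty)$ for every $e=(s,a,a')$ with $\pi^i_\infty(s,a')>0$, and
$$\operatorname{gap}^i(\pi_\infty)\le L^i\operatorname{err}^i(\pi_\infty).$$
For tabular features, moreover, $z_e^\top\theta^i_k/\tau_k\to Q_e(\pi_\infty)$ for all $e$.

*Proof.* Let $w^*$ attain $E=\operatorname{err}^i(\pi_\infty)$, so that $|Q_e(\pi_\infty)-z_e^\top w^*|\le2E$. Apply Lemma 1 with
$$y_e=d_{\pi_{\theta_j}}(s)\,Q_e(\pi_{\theta_j})/u_{j,e}-z_e^\top w^* .$$
This gives $\limsup_j\|w^i_j-w^*\|\le2\chi^iE$, and hence
$$\limsup_k\big|z_e^\top\theta^i_k/\tau_k-Q_e(\pi_\infty)\big|\le L^iE .$$
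Now $z_e^\top\theta^i_k=\log(\pi^i_{\theta_k}(s,a)/\pi^i_{\theta_k}(s,a'))$ is bounded above when $\pi^i_\infty(s,a')>0$. For such $e$ we get $Q_e(\pi_\infty)\le L^iE$. Finally, the inner sum of (1) at $\pi_\infty$ equals $\sum_{a,a'}\pi'^i(s,a)\pi^i_\infty(s,a')Q_e(\pi_\infty)$, which is at most $L^iE$. ∎

## 3 A multi-agent natural actor-critic algorithm without projection

### 3.1 EX-MAN: Exploration based multi-agent natural actor-critic algorithm

Fix $b\in(2/3,1)$. The trajectory is divided into epochs $k=1,2,\dots$, with
$$\beta_k=k^{-b},\qquad \varepsilon_k=\tfrac12\sqrt{\beta_k},\qquad \alpha_k=k^{-1/5},\qquad H_k=\lceil\log^2(k+1)\rceil .$$
Write $\pi_k=\pi_{\theta_k}$. Let $G^+$ denote the pseudo-inverse, and let $\operatorname{clip}_r$ shorten a vector to length $r$ if it is longer.

**Algorithm EX-MAN.** Start from any $\theta^i_1$ and from $G^i_1=0$. In epoch $k$, each agent $i$ does the following.

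1. **Critic step.** Fix a number $\mu^i_k$ and a function $V^i_k$ on $\mathcal S$. They may depend on the past in any way, provided they are bounded by a fixed constant.
2. **Sampling.** Play $\tilde\pi^i_k=(1-\varepsilon_k)\pi^i_k+\varepsilon_k/|\mathcal A^i|$ for $2H_k$ steps. Let $(S_k,A^i_k)$ be the state and own action at step $H_k+1$.
3. **Consensus update.** Set $x^i=0$. In each of the last $H_k$ steps, compute
$$\delta^i_t=r^i_{t+1}-\mu^i_k+V^i_k(s_{t+1})-V^i_k(s_t),\qquad x^i\leftarrow\sum_jc_t(i,j)(x^j+\delta^j_t).$$
Call the final value $X^i_k$.
4. **Actor step.** Draw a fresh vector $U^i_k\in\{-1,1\}^{m_i}$ of independent fair signs, and set
$$Y^i_k=\frac{\pi^i_k(S_k,A^i_k)}{\tilde\pi^i_k(S_k,A^i_k)}\,X^i_k\,(G^i_k)^+\psi^i(S_k,A^i_k),$$
$$\theta^i_{k+1}=\theta^i_k+\operatorname{clip}_{k^{-1/4}}\big(\beta_k(Y^i_k+H_k^2U^i_k)\big).$$
5. **Fisher update.** Set $G^i_{k+1}=(1-\alpha_k)G^i_k+\alpha_kF^i_{\theta_k}(S_k)$.

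**Remark 1.** The critic may be the truncated output of the linear recursions of [26], with any features. It may also be zero. Apart from the critic, each agent sends one scalar per step and never observes another agent's action. The first $k$ epochs use $O(k\log^2k)$ samples.

**Remark 2.** Clipping does not confine $\theta$, and it is active only finitely often. The signs $U_k$ are needed only for Theorem 3. Estimating a differential value by a burn-in and a short rollout is standard; see [6, 27].

### 3.2 The deterministic variant

With exact quantities in place of the estimates, one obtains the deterministic FI-MAN iteration of [26]. We take a constant step:
$$\theta_{t+1}=\theta_t+\beta\,G(\theta_t)^{-1}\nabla J(\theta_t).$$

**Theorem 1.** Under X. 1, for any features there are $\beta_0,\eta_0>0$ such that the following holds for all $0<\beta\le\beta_0$ and all initial points. The values $J(\theta_t)$ are nondecreasing, and there is $\pi_\infty\in\Pi$ with
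$$\|\pi_{\theta_t}-\pi_\infty\|=O(t^{-\eta_0}),\qquad J(\pi_\infty)-J(\theta_t)=O(t^{-1-2\eta_0}),\qquad \operatorname{gap}^i(\pi_\infty)\le L^i\operatorname{err}^i(\pi_\infty).$$

*Proof.* For small $\beta$, Lemma 1 shows that every step has length at most one. Its Fisher norm is $\beta g(\theta_t)$. After decreasing $\beta_0$, Lemma 2 gives
$$J(\theta_{t+1})-J(\theta_t)\ge\tfrac\beta2g(\theta_t)^2,\qquad\|\pi_{\theta_{t+1}}-\pi_{\theta_t}\|\le K\beta g(\theta_t).$$
Let $\Delta_t=\lim_jJ(\theta_j)-J(\theta_t)$. If some $\Delta_t=0$, the iteration has stopped. Otherwise, Lemma 3 and convexity give $\Delta_{t+1}^{\nu-1}-\Delta_t^{\nu-1}\ge(1-\nu)\beta/2$ for large $t$. Hence $\Delta_t=O(t^{-1-2\eta_0})$ with $\eta_0=\nu/(2-2\nu)$.

By Cauchy–Schwarz, $\sum_{t\le j<2t}g(\theta_j)\le(2t\Delta_t/\beta)^{1/2}=O(t^{-\eta_0})$. Summing over dyadic blocks proves convergence at the stated rate. Lemma 4 bounds the gap. ∎

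## 4 Convergence analysis

We assume X. 1 and X. 2 throughout this section. Let $\mathcal F_k$ be the history up to and including step 1 of epoch $k$. Write
$$\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_k],\quad d_k=d_{\pi_k},\quad g_k=g(\theta_k),\quad\|\cdot\|_k=\|\cdot\|_{\theta_k},\quad p_k(s)=\mathbb P(S_k=s\mid\mathcal F_k).$$
We treat the consensus and Fisher updates first, and then the actor.

### 4.1 Convergence of the consensus and Fisher updates

**Lemma 5.** We have $|X^i_k|\le KH_k$ and $|p_k(s)-d_k(s)|\le K\varepsilon_k$. There are $\mathcal F_k$-measurable numbers $c^i_k(s)$ with
$$\big|\mathbb E_k[X^i_k\mid S_k=s,A^i_k=a]-Q^i_{\pi_k}(s,a)-c^i_k(s)\big|\le K\varepsilon_k .$$

*Proof.* Number the last $H=H_k$ steps of the epoch $0,\dots,H-1$. Then
$$X_k=\sum_{h<H}C_{H-1}\cdots C_h\,\delta_h ,$$
and row stochasticity gives the first bound.

Policies and critics are frozen during the epoch. Given $\mathcal F_k$, these matrices are therefore independent of the epoch's states, actions and rewards. Each $\bar C_h=\mathbb EC_h$ is doubly stochastic. By Jensen's inequality and X. 2, it has norm at most $\sqrt\rho$ on $\mathbf 1^\perp$.

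Choose $\gamma<1$ larger than both $\sqrt\rho$ and the mixing rate. The matrix $N_h=\bar C_{H-1}\cdots\bar C_h-\mathbf 1\mathbf 1^\top/n$ then has norm at most $\gamma^{H-h}$. Condition on $\mathcal F_k$, on $S_k=s$ and on the joint action $A_k=a$. The mean of $\delta_h$ is within $K\gamma^h$ of its stationary mean $\bar\delta$ under $\tilde\pi_k$. Hence the mean of $X_k^i$ is within $KH\gamma^H$ of
$$\sum_{h<H}\frac1n\sum_j\mathbb E_k[\delta^j_h\mid s,a]+\sum_{h<H}(N_h\bar\delta)^i .$$

The second sum does not depend on $(s,a)$. In the first, the critic terms telescope. By mixing, it is within $K\gamma^H$ of $Q_{\tilde\pi_k}(s,a)$ plus a function of $s$.

Now average over the other agents' actions. Use $\|\tilde\pi_k-\pi_k\|\le K\varepsilon_k$, smoothness of $Q^i_\pi$, and $H_k\gamma^{H_k}\le K\varepsilon_k$. The bound on $p_k$ follows in the same way from mixing during the first $H_k$ steps. ∎

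Since $G(\theta_k)$ may tend to zero, a small additive error in its estimate would not suffice. We need a small relative error.

**Lemma 6.** There are $\mathcal F_k$-measurable weights $u_k\ge0$ such that $G^i_k=M(u_k,\theta_k)$ and $u_{k,e}-d_k(s)\to0$ almost surely.

*Proof.* The representation holds with $u_{1,e}=0$ and
$$u_{k+1,e}=\frac{\omega_e(\theta_k)}{\omega_e(\theta_{k+1})}\big[(1-\alpha_k)u_{k,e}+\alpha_k\mathbf 1\{S_k=s\}\big].$$
Because of clipping, the ratio is within $Kk^{-1/4}=K\alpha_kk^{-1/20}$ of one. Beyond a deterministic index we thus have $u_{k+1,e}\le\max(u_{k,e},2)$, so $u_{k,e}\le K$.

Let $D_k=u_{k,e}-d_k(s)$. Lemma 5 and $|d_{k+1}(s)-d_k(s)|\le Kk^{-1/4}$ give
$$D_{k+1}=(1-\alpha_k)D_k+\alpha_k\big(\mathbf 1\{S_k=s\}-p_k(s)\big)+\alpha_kr_k,\qquad|r_k|\le Kk^{-1/20}.$$
Unroll this from $\lceil k/2\rceil$ to $k$. The initial term and the terms $r_j$ contribute $o(1)$. The martingale differences are bounded, and the squares of their deterministic coefficients sum to at most $K\alpha_k$. By Azuma's inequality, their contribution exceeds $k^{-1/20}$ in absolute value with probability at most $2\exp(-k^{1/10}/K)$. The Borel–Cantelli lemma completes the proof. ∎

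Let $B_k\in\mathcal F_k$ be the event that $d_k(s)/2\le u_{k,e}\le2d_k(s)$ for all agents and triples. Almost surely, $B_k$ holds for all large $k$. With $G_k$ the block diagonal matrix of the estimates, put
$$w_k=\mathbf 1_{B_k}G_k^+\nabla J(\theta_k),\qquad\bar Y_k=\mathbf 1_{B_k}Y_k,\qquad Z_k=\bar Y_k+H_k^2U_k,\qquad\zeta_k=Z_k-\mathbb E_kZ_k .$$

**Lemma 7.** We have $\|w_k\|\le K$ and $\|w_k\|_k\le2g_k$. On $B_k$, also $\nabla J^\top w_k\ge g_k^2/2$, where $\nabla J=\nabla J(\theta_k)$. Moreover,
$$\|\mathbb E_k\bar Y_k-w_k\|\le K\varepsilon_k,\tag{4}$$
$$\|\bar Y_k\|\le KH_k/\varepsilon_k,\qquad\mathbb E_k\|\bar Y_k\|^2\le KH_k^2/\varepsilon_k,\qquad\mathbb E_k\|\bar Y_k\|_k^2\le KH_k^2,\tag{5}$$
$$|\nabla J^\top\bar Y_k|\le KH_k,\qquad\mathbb E_k(\nabla J^\top\bar Y_k)^2\le KH_k^2g_k^2.\tag{6}$$
The bounds (4)–(6) hold for $Z_k$ with $H_k^2$ in place of $H_k$.

*Proof.* Work on $B_k$, where $\frac12G(\theta_k)\preceq G_k\preceq2G(\theta_k)$. This gives the two bounds on $w_k$ that involve $g_k$. By (2) and Lemma 1 with $y_e=f_e/u_{k,e}$,
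$$\Big\|(G^i_k)^{-1}\sum_{s,a}\pi^i_k(s,a)\psi^i(s,a)f(s,a)\Big\|\le K\|f\|_\infty.\tag{7}$$
Taking $f=d_kQ^i_{\pi_k}$ gives $\|w_k\|\le K$.

The vector $\mathbb E_kY^i_k$ has the form in (7) with $f(s,a)=p_k(s)\mathbb E_k[X^i_k\mid s,a]$. Functions of $s$ alone contribute zero, so Lemma 5 and (7) give (4).

Taking $f$ to be an indicator gives $\pi^i_k\|(G^i_k)^{-1}\psi^i\|\le K$ at every $(s,a)$. Also $\pi^i_k/\tilde\pi^i_k\le2$. With all terms evaluated at $(S_k,A^i_k)$, we obtain
$$\|Y^i_k\|\le\frac{KH_k}{\tilde\pi^i_k},\qquad (Y^i_k)^\top G^i(\theta_k)Y^i_k\le KH_k^2\Big(\frac{\pi^i_k}{\tilde\pi^i_k}\Big)^2(\psi^i)^\top(G^i_k)^{-1}\psi^i\le\frac{KH_k^2}{\tilde\pi^i_k}.$$
Since $\tilde\pi^i_k\ge\varepsilon_k/|\mathcal A^i|$ and $\mathbb E_k[1/\tilde\pi^i_k]=|\mathcal A^i|$, (5) follows.

Next, $\nabla_{\theta^i}J^\top Y^i_k=(\pi^i_k/\tilde\pi^i_k)X^i_k(\psi^i)^\top w^i_k$. Its absolute value is at most $KH_k$. Its second moment is at most $KH_k^2\|w_k\|_k^2$, because $p_k\le Kd_k$. This proves (6).

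The claims for $Z_k$ follow from $\mathbb E_kU_k=0$ and $\|\nabla J\|\le K\min(1,g_k)$. ∎

In particular, $\beta_k\|Z_k\|\le Kk^{-b/2}H_k^2=o(k^{-1/4})$. Almost surely, clipping is eventually inactive, and then
$$\theta_{k+1}=\theta_k+\beta_kZ_k=\theta_k+\beta_k\big(w_k+\zeta_k+O(\varepsilon_k)\big).\tag{8}$$

### 4.2 Convergence of the EX-MAN actor

**Theorem 2.** Assume X. 1 and X. 2. For any policy features and any $b\in(2/3,1)$, there is a deterministic $\eta>0$ such that, for every initial point and every bounded critic, EX-MAN almost surely satisfies the following.

(a) There is a random $\pi_\infty\in\Pi$ with
$$\|\pi_k-\pi_\infty\|=O(k^{-\eta}),\qquad|J(\pi_k)-J(\pi_\infty)|=O(k^{-(1-b)-2\eta}).$$

(b) We have $\nabla J(\theta_k)\to0$, $g_k\to0$, and $\frac1k\sum_{k\le j<2k}g_j^2=O(k^{-2(1-b)-2\eta})$.

(c) For every agent, $\operatorname{gap}^i(\pi_\infty)\le L^i\operatorname{err}^i(\pi_\infty)$. In particular, for tabular features $\pi_\infty$ is a Nash equilibrium.

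*Proof.* Write $J_k=J(\theta_k)$.

**Step 1: A pathwise ascent inequality.** Let $\xi_k=\nabla J(\theta_k)^\top\zeta_k$. Use (8), Lemmas 2 and 7, and $K\varepsilon_kg_k\le g_k^2/4+K^2\beta_k$. For large $k$, these give
$$J_{k+1}-J_k\ge\tfrac14\beta_kg_k^2+\beta_k\xi_k-K\beta_k^2(1+\|Z_k\|_k^2).$$
Since $b>2/3$, the series $\sum_jj^{b-1/3}\beta_j^2(1+\|Z_j\|^2_j)$ has finite expectation. Hence, almost surely,
$$\sum_{j\ge k}\beta_j^2(1+\|Z_j\|_j^2)=O(k^{1/3-b}).\tag{9}$$

Fix a large $k$ and let $\lambda=k^{2/3}$. Note that $\sup_{j\ge k}\lambda\beta_jH_j^4\to0$ as $k\to\infty$. By (6) for $Z_j$, and since $e^{-x}\le1-x+x^2$ for $|x|\le1$,
$$\mathbb E_j\exp(-\lambda\beta_j\xi_j)\le\exp(\lambda\beta_jg_j^2/8)\qquad(j\ge k).$$
Thus $\exp\big(-\lambda\sum_{k\le j<l}\beta_j(\xi_j+g_j^2/8)\big)$ is a nonnegative supermartingale in $l$, starting at one. It ever exceeds $k^2$ with probability at most $k^{-2}$.

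Apply the Borel–Cantelli lemma and note that $k^{-2/3}\log k=O(k^{1/3-b})$. Almost surely, uniformly in $l>k$,
$$J_l-J_k\ge\tfrac18\sum_{k\le j<l}\beta_jg_j^2-O(k^{1/3-b}).\tag{10}$$

**Step 2: Convergence of the values.** By (10), $\liminf J_k\ge\limsup J_k$, so $J_k$ has a limit $J_\infty$. Put $\Delta_k=J_\infty-J_k$. With $\nu$ from Lemma 3, choose
$$1-b<p<\min\Big\{b-\frac13,\ \frac{1-b}{1-\nu}\Big\},\qquad\eta=\frac{p-(1-b)}2 .$$
Then $0<\eta<b-2/3$, and the error in (10) is $o(k^{-p})$. Letting $l\to\infty$ gives $\Delta_k\ge-o(k^{-p})$.

For the upper bound, suppose $\Delta_k\le Dk^{-p}$ with $D\ge1$. We claim that $\Delta_{2k}\le D(2k)^{-p}$ once $k$ exceeds a random threshold independent of $D$.

- If $\Delta_j\le Dk^{-p}/4$ for some $j\in[k,2k)$, then (10) gives $\Delta_{2k}\le Dk^{-p}/2\le D(2k)^{-p}$.
- Otherwise, Lemma 3 gives $g_j^2\ge Dk^{-p(2-\nu)}/16$ throughout the block. Since $\sum_{k\le j<2k}\beta_j\ge k^{1-b}/2$, (10) yields
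$$\Delta_{2k}\le Dk^{-p}\big(2-k^{1-b-p(1-\nu)}/256\big)\le0 .$$

Induct along $k_0,2k_0,4k_0,\dots$, and use (10) for the indices in between. This gives $|\Delta_k|=O(k^{-p})$. Then (10) also gives
$$\sum_{j\ge k}\beta_jg_j^2=O(k^{-p}),\tag{11}$$
which implies the average bound in (b).

**Step 3: Convergence of the policies.** By (11) and Cauchy–Schwarz on dyadic blocks, $\sum_{j\ge k}\beta_jg_j=O(k^{-\eta})$. By (8) and Lemmas 2 and 7,
$$\pi_{j+1}-\pi_j=\beta_jD\pi_{\theta_j}\zeta_j+O\big(\beta_jg_j+\beta_j\varepsilon_j+\beta_j^2\|Z_j\|_j^2\big).$$
The last term has tail sums $O(k^{-\eta})$, by (9) and $\sum_{j\ge k}\beta_j\varepsilon_j=O(k^{1-3b/2})$.

Also $\mathbb E\|D\pi_{\theta_j}\zeta_j\|^2\le KH_j^4$. So the martingale $\sum_jj^\eta\beta_jD\pi_{\theta_j}\zeta_j$ is bounded in $L^2$ and converges almost surely. Summation by parts gives $\sum_{j\ge k}\beta_jD\pi_{\theta_j}\zeta_j=O(k^{-\eta})$. This proves (a).

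**Step 4: Properties of the limit.** By (3), $\nabla J(\theta_k)$ is a continuous function of $\pi_k\in\Pi$, so it converges. Its limit is zero, because $\|\nabla J\|\le Kg$ and $\liminf g_k=0$. Lemma 1 gives $g^2\le K\|\nabla J\|$, so $g_k\to0$. This proves (b).

Finally, $\sum_k\beta_k\varepsilon_k$ and $\sum_k\beta_k^2H_k^4/\varepsilon_k$ are finite, since $3b/2>1$. By (5) and (8), $\theta_k-\sum_{j<k}\beta_jw_j$ converges almost surely. Lemmas 4 and 6 now give (c). ∎

The same proof applies to agents who pursue their own average rewards $J^i$. Such a game is a *Markov potential game* if there is a function $\Phi$ on $\Pi$ whose change under any unilateral deviation of agent $i$ equals the change in $J^i$.

**Corollary 1.** In a Markov potential game satisfying X. 1, run EX-MAN without communication, that is, with $C_t=I$. Then Theorem 2 holds with $\Phi$ in place of $J$, and with $Q^i$ computed from agent $i$'s own reward.

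*Proof.* Changing the agents' policies one at a time from a fixed profile expresses $\Phi$ as a constant plus a sum of differences of the $J^i$. So $\Phi$ is rational and smooth, and it satisfies (1). Lemma 5 follows from telescoping and mixing alone. The proof of Theorem 2 used nothing else about $J$ or $C_t$. ∎

### 4.3 Convergence to local maxima

We return to the team problem. The following lemma is in the spirit of Pemantle [23] and Brandière and Duflo [4]. It is proved in Appendix A.2.

**Lemma 8.** Let $\Lambda$ be invertible and diagonalizable over $\mathbb R$, with a positive eigenvalue. Let $T$ have full row rank. Let $x_k$ be $\mathcal F_k$-measurable, and let $\zeta'_k$ be $\mathcal F_{k+1}$-measurable with $\mathbb E_k\zeta'_k=0$ and $\mathbb E_k\|\zeta'_k\|^2\le KH_k^2$. Then the event that $x_k\to0$ and
$$x_{k+1}=x_k+\beta_k\big(\Lambda x_k+H_k^2TU_k+\zeta'_k+o(\|x_k\|)+O(\varepsilon_k)\big)$$
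has probability zero.

**Theorem 3.** Assume X. 1 and X. 2, and fix $P$ and the features. For Lebesgue almost every $\bar R$, EX-MAN almost surely satisfies the following.

(a) Either $\|\theta_k\|\to\infty$, or $\theta_k$ converges to a strict local maximum of $J(\theta)$.

(b) If all features are tabular, then $\pi_\infty$ is deterministic and is a strict local maximum of $J$ on $\Pi$. Moreover, $\|\pi_k-\pi_\infty\|=O(\exp(-ck^{1-b}))$ for some $c>0$.

*Proof.* **Step 1: Generic rewards.** We have $J(\pi)=\langle\bar R,\tilde d_\pi\rangle$, where $\tilde d_\pi(s,a)=d_\pi(s)\pi(s,a)$. The map $\pi\mapsto\tilde d_\pi$ has a smooth left inverse, given by conditional marginals. Its derivative is therefore injective. Hence $\bar R\mapsto DJ(\pi)|_{\mathcal V}$ is onto, for every $\pi\in\Pi$ and every subspace $\mathcal V$ of directions of $\Pi$.

We apply parametric transversality (Appendix B) finitely many times. For almost every $\bar R$ we obtain three properties.

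- (i) All critical points of $J(\theta)$ are nondegenerate. Here we use that $D\pi_\theta$ is injective.
- (ii) All critical points of $J$ restricted to a relatively open face of $\Pi$ are nondegenerate. Here $\mathcal V$ is the tangent space of the face.
- (iii) At the points in (ii), $Q_{(s,a,a')}\ne0$ whenever $a'$ is in the support and $a$ is not. Here we enlarge $\mathcal V$ by the direction that moves mass from $a'$ to $a$. Its dimension then exceeds that of the face, so $DJ|_{\mathcal V}$ has no zero on the face.

Nondegenerate critical points are countable, so it suffices to exclude the unwanted limits one at a time.

**Step 2: Proof of (a).** Suppose $\theta_k$ has a limit point $\theta^*$. Then $\pi_\infty=\pi_{\theta^*}$, so all the log-ratios $z_e^\top\theta^i_k$ converge. Hence $\theta_k\to\theta^*$, which is critical by Theorem 2.

If $\theta^*$ is not a strict local maximum, its Hessian has a positive eigenvalue by (i). The matrix $\Lambda=G(\theta^*)^{-1}\nabla^2J(\theta^*)$ is similar to a symmetric matrix with the inertia of this Hessian. By Lemma 6, $w_k=\Lambda x_k+o(\|x_k\|)$ for $x_k=\theta_k-\theta^*$. Apply Lemma 8 to (8), with $T=I$ and
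$$\zeta'_k=\mathbf 1\{\|x_k\|\le1\}(\bar Y_k-\mathbb E_k\bar Y_k).$$
The required variance bound is the last one in (5). Convergence to $\theta^*$ thus has probability zero.

**Step 3: Proof of (b).** Consider the event $\pi_k\to\pi^*$. By Lemma 4, $Q_e(\pi^*)=0$ when both actions of $e$ are in the support, so $\pi^*$ is critical on its face. By Lemma 4 and (iii), $Q_{(s,a,a')}(\pi^*)<0$ when only $a'$ is in the support. The last claim of Lemma 4 then shows that the mass of $\pi_k$ outside the support is $O(\exp(-ck^{1-b}))$.

If $\pi^*$ is a vertex, $DJ(\pi^*)$ is negative in every nonzero feasible direction, and (b) follows.

Suppose instead that the face has positive dimension. By (1), $J$ is constant along a segment through $\pi^*$ that moves one agent's mass between two supported actions in one state. The Hessian on the face is thus not negative definite. By (ii), it has a positive eigenvalue.

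Choose a supported reference action for each agent and state. Parameterize the face by the log-ratios $x$ of the other supported actions to these, centered at $\pi^*$. The corresponding log-ratios of $\pi_k$ are $x_k=T\theta_k-\text{const}$, where $T$ has full row rank because the features are tabular. By (3), $\|Th\|\le K\|h\|_k$ whenever $\pi_k\ge\pi^*/2$ entrywise.

For tabular features, (3) also gives
$$z_e^\top G^i(\theta)^{-1}\nabla_{\theta^i}J=Q_e(\pi_\theta),\qquad g(\theta)^2=\sum_i\sum_ed_{\pi_\theta}(s)\omega_eQ_e(\pi_\theta)^2.\tag{12}$$
The mass outside the support is $O(\varepsilon_k^2)$, so $g_k=O(\|x_k\|+\varepsilon_k)$. Lemma 6 gives $\|w_k-G(\theta_k)^{-1}\nabla J(\theta_k)\|_k=o(g_k)$. Consequently,
$$Tw_k=h(x_k)+o(\|x_k\|)+O(\varepsilon_k),$$
where $h(x)$ lists the differences $Q_e$ for the chosen triples, evaluated at the face policy with coordinates $x$.

By (12) applied on the face, $h=\hat G^{-1}\nabla\hat J$, where $\hat J$ and $\hat G$ are the objective and Fisher matrix in the coordinates $x$. So $\Lambda=Dh(0)=\hat G(0)^{-1}\nabla^2\hat J(0)$ meets the conditions of Lemma 8. Apply that lemma with
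$$\zeta'_k=\mathbf 1\{\pi_k\ge\pi^*/2\}\,T(\bar Y_k-\mathbb E_k\bar Y_k).$$
It shows that $\pi_k\to\pi^*$ has probability zero. ∎

## 5 Performance of the algorithms in a two-action model

The following example shows why the algorithms of [26] have to be modified. Take one agent, two states and actions $a\in\{0,1\}$. The next state is uniform whatever the action. Let $R(s,a)=1-a/2$ and $q_{s,a}=a$. With $p=e^\theta/(1+e^\theta)$, we have $J=1-p/2$ and $G=p(1-p)$.

The MAN algorithms replace the reward by a linear fit $\lambda f(s,a)$. Take $f=1+a$, which their assumptions permit. The limiting coefficient is
$$\lambda_\theta=\frac{\mathbb E[fR]}{\mathbb E[f^2]}=\frac1{1+3p}.$$
The value terms contribute nothing to the actor's drift, because the next state is independent of the action. In the sign convention for rewards, the common ODE of the three algorithms is therefore the projection of
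$$\dot\theta=G^{-1}\,\mathbb E[\lambda_\theta f\psi]=\frac1{1+3p}>0 .$$
On any compact interval, its stable equilibrium is the right endpoint. This is the global *minimizer* of $J$ on that interval.

For EX-MAN, $Q_\pi(s,1)-Q_\pi(s,0)=-1/2$ for every $\pi$, so $\operatorname{err}\equiv0$. Theorem 2(c) gives $p\to0$ almost surely, which is optimal. Along this path $G(\theta_k)\to0$, so no uniform bound on its inverse can hold.

## 6 Related work

The networked model is due to Zhang et al. [28]. Finite-time analyses of decentralized actor-critic methods include [7, 18] and, for a localized average reward model, [30]. Their stationarity bounds contain function approximation errors, and they do not assert convergence of the unregularized policy sequence.

For tabular Markov potential games with exact evaluation, Fox et al. [11] and Zhang et al. [29] prove convergence of natural policy gradient under an isolation hypothesis. Chen, Fan and So [5], extending earlier work of Chen and So, prove iterate convergence of deterministic Bregman methods without isolation. They use a scaled Łojasiewicz inequality and, for the entropy, square-root coordinates. This is the closest work on the geometric side, and we do not claim the tabular case of Theorem 1 as new. Their kernels are separable, whereas a general Boltzmann family is a curved subset of $\Pi$. Lemmas 1 and 3 handle that case.

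With bandit feedback, Héliou, Cohen and Mertikopoulos [14] prove convergence of exponential weights with exploration in generic static potential games. Corollary 1 needs no genericity and allows states and features. Maheshwari et al. [19] obtain convergence to an equilibrium set in tabular discounted games. The works [6, 10] give finite-time bounds on time-averaged Nash gaps, which complement our last-iterate statements. The generic instability of mixed equilibria under multiplicative updates goes back to [15].

For a single agent with log-linear policies, value bounds in terms of approximation errors and condition numbers appear in [1, 2]. Global convergence for bandits under conditions on the features appears in [17, 20].

Tadić [25] and Dereich and Kassing [9] prove convergence of stochastic gradient methods under Łojasiewicz inequalities, on the event that the iterates stay bounded. The step-size threshold $2/3$ is from [9]. Our parameters need not stay bounded, and their noise variance may diverge, so Section 4.2 gives a direct argument.

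## 7 Discussion

For Boltzmann policies, a degenerating Fisher matrix does not prevent a natural actor-critic method from converging. The natural gradient stays bounded, its sampling noise is controlled in the Fisher norm, and the policies converge even when the parameters diverge.

The results have limits. They concern a modified algorithm and Boltzmann policies, while [26] allows general smooth parameterizations. Our ergodicity and independence assumptions are somewhat stronger than theirs. The rates are asymptotic, with random constants and a non-explicit exponent $\eta$, and $\chi^i$ can be large. We do not claim that the limit is globally optimal, or that it is better than the limit of an ordinary gradient method. Whether boundary limits are generically local maxima for non-tabular features remains open.

## A Proofs of the remaining lemmas

### A.1 Proof of Lemma 2

Fix an agent and a state, and let $\ell(a)=\psi^i(s,a)^\top h^i$. Then $|\ell|\le K$ and $\sum_a\pi_\theta(a)\ell(a)=0$. Since $d_\pi$ is bounded below, $\sum_a\pi_\theta(a)\ell(a)^2\le K\|h\|_\theta^2$.

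We have $(D\pi_\theta h)(a)=\pi_\theta(a)\ell(a)$, which gives the first bound. Next,
$$\pi_{\theta+h}(a)=\frac{\pi_\theta(a)e^{\ell(a)}}{\sum_{a'}\pi_\theta(a')e^{\ell(a')}}.$$
As $0\le e^\ell-1-\ell\le K\ell^2$, the denominator lies in $[1,1+K\|h\|^2_\theta]$, and the second bound follows.

These two bounds give $\|\pi_{\theta+h}-\pi_\theta\|\le K\|h\|_\theta$. The third follows from Taylor's theorem for the smooth function $J$ on the compact convex set $\Pi$. ∎

### A.2 Proof of Lemma 8

Call the event $A$. After a change of basis, $\Lambda=\operatorname{diag}(\lambda_r)$ with $\lambda_1>0$. Put $n_k=H_k^2TU_k+\zeta'_k$ and $\sigma_k=\sqrt{\beta_k}H_k^2$.

We first construct a solution of $W_{k+1}=(I+\beta_k\Lambda)W_k+\beta_kn_k$. If $\lambda_r<0$, start the coordinate $W^r$ from zero at a large fixed index. If $\lambda_r>0$, set
$$W^r_k=-\sum_{j\ge k}\beta_jn^r_j\prod_{l=k}^j(1+\beta_l\lambda_r)^{-1}.\tag{13}$$
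With $\tau_k=\sum_{j<k}\beta_j$ and some $c>0$, orthogonality of martingale differences gives
$$\mathbb E\|W_k\|^2\le K\sum_j\beta_j^2H_j^4e^{-c|\tau_j-\tau_k|}\le K\sigma_k^2 .$$
For the last inequality, note that indices outside $[k/2,2k]$ contribute less than any power of $k$. Put $y_k=x_k-W_k$.

**Step 1: On $A$, $y_k$ is usually much smaller than $\sigma_k$.** On $A$,
$$y_{k+1}=y_k+\beta_k\big(\Lambda y_k+o(\|y_k\|+\|W_k\|+\sigma_k)\big).$$
Let $\Psi(y)=\sum_r\operatorname{sign}(\lambda_r)(y^r)^2$. For large $k$ and some $c>0$,
$$\Psi(y_{k+1})-\Psi(y_k)\ge c\beta_k\|y_k\|^2-\kappa_k\beta_k(\|W_k\|^2+\sigma_k^2),$$
where $\kappa_k\downarrow0$ is random.

Along some deterministic subsequence $W_k\to0$ almost surely, and then $y_k\to0$ on $A$. Summing up to indices in this subsequence gives
$$c\,\Sigma_k\le\|y_k\|^2+R_k,\qquad\Sigma_k=\sum_{j\ge k}\beta_j\|y_j\|^2,\qquad R_k=\kappa_k\sum_{j\ge k}\beta_j(\|W_j\|^2+\sigma_j^2).$$
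The last sum has expectation $O(k\beta_k\sigma_k^2)$. So, on $A$, $\Sigma_k$ is finite and $R_k/(k\beta_k\sigma_k^2)\to0$ in probability.

Both $\Sigma_k$ and $R_k$ are nonincreasing. Multiply the inequality at index $j$ by $\beta_j$ and sum over $k\le j<2k$. This yields
$$\Sigma_{2k}\le K(k^{b-1}\Sigma_k+R_k).$$
Fix an integer $\ell$ with $\ell(1-b)>1$ and iterate $\ell$ times. Then $\Sigma_{2^\ell k}=o(k^{-1})+O(R_k)$, while $k\beta_k\sigma_k^2\ge k^{-1}$. Hence the average of $\|y_j\|^2/\sigma_j^2$ over $j\in I_k=[2^\ell k,2^{\ell+1}k)$ tends to zero in probability on $A$.

**Step 2: $y_j$ is rarely that small.** Split $W^1_j$ in (13) into the parts coming from $\zeta'$ and from $U$. The first has second moment $O(\beta_jH_j^2)=o(\sigma_j^2)$.

The second is independent of $\mathcal F_j$. It is a sum of independent centered terms, each bounded by $K\beta_jH_j^2=o(\sigma_j)$. The first row of $T$ is nonzero, so the first $\lceil1/\beta_j\rceil$ terms already have total variance at least $\sigma_j^2/K$. By Lindeberg's theorem, this part is asymptotically normal after standardization.

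Since $x_j$ is $\mathcal F_j$-measurable, it follows that for every $a>0$,
$$\limsup_j\mathbb P(|y^1_j|\le a\sigma_j)\le Ka .$$
The fraction of $j\in I_k$ with $|y^1_j|\le a\sigma_j$ therefore has expectation at most $Ka+o(1)$. By Step 1, this fraction tends to one in probability on $A$. Thus $\mathbb P(A)\le Ka$ for every $a>0$. ∎

## B Background results

**Definable functions.** A set or function is *definable* if it is first-order definable, with real parameters, from the ordered field operations and the functions $x\mapsto x^r$ on $(0,\infty)$, $r\in\mathbb R$. This structure is o-minimal and polynomially bounded [21]. We use the following consequences [12, 22].

- A definable subset of $\mathbb R$ is a finite union of points and intervals.
- Compositions, derivatives and infima over definable families are definable.
- A definable family of nonempty sets has a definable selection.
- A definable function on $(0,v_0)$ is $C^1$ and monotone near zero. It either vanishes near zero or is asymptotic to $cv^r$ for some $c\ne0$ and $r\in\mathbb R$.

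**Parametric transversality** [13]. Let $X$ be a smooth manifold and let $F:X\times\mathbb R^N\to\mathbb R^l$ be smooth, with surjective derivative in its second argument. Then, for almost every $y$, zero is a regular value of $F(\cdot,y)$. In particular, for such $y$ the map $F(\cdot,y)$ has no zeros if $\dim X<l$.
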